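\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\va}{\mathsf{a}}
\newcommand{\vc}{\mathsf{c}}
\newcommand{\vs}{\mathsf{s}}
\newcommand{\vu}{\mathsf{u}}
\newcommand{\ws}[1]{\langle #1\rangle}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Optimal acceleration of decentralized SGD on random networks with noise bounded only at the optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal acceleration of decentralized SGD}
\institute{}
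\maketitle

\begin{abstract}
We study strongly convex decentralized stochastic optimization in the setting of Koloskova et al.\ (2020): the network is random and mixes only in expectation, and the gradient noise is bounded only at the minimizer. For convex smooth sample losses we determine the iteration complexity up to an absolute constant, with no hidden logarithms. The communication part of the lower bound is for zero-respecting methods. Our method evaluates each sample at most twice and sends one vector per iteration. At every accuracy its noise term adapts to the curvature of the objective and the covariance of the noise, and it can be smaller than the worst-case term by a factor of the condition number. This improves and corrects the Catalyst-based bound of Trimbach and Rogozin (2020).
\end{abstract}

\section{Introduction}\label{sec:intro}

A network of $n$ nodes has to solve
\begin{equation}\label{eq:problem}
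f^\star=\min_{x\in\R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\qquad f_i(x)=\E_{\xi\sim\mathcal D_i}F_i(x,\xi).
\end{equation}
Node $i$ draws independent samples from $\mathcal D_i$. In one \emph{iteration} every node computes at most one gradient $\nabla F_i(x,\xi)$ and averages one vector with its current neighbours. The losses are $L$-smooth, $f$ is $\mu$-strongly convex, and $\kappa=L/\mu$. Every $\tau$ iterations the network contracts the squared disagreement by $1-p$ in expectation. The noise $\bar\sigma^2$ and the heterogeneity $\bar\zeta^2$ are measured at the minimizer $x^\star$.

The linearly convergent phase of decentralized SGD (DSGD) has length of order $\frac\tau p\kappa\log\frac1\eps$ \cite{koloskova}. Trimbach and Rogozin \cite{trimbach} place DSGD in a Catalyst shell and state the complexity
\begin{equation}\label{eq:old}
\tilde O\left(\frac{\tau\sqrt\kappa}{p}\log\frac1\eps+\frac{\sqrt\kappa\,\bar\sigma^2}{\mu n\eps}+\frac{\sqrt L(\bar\zeta\tau+\bar\sigma\sqrt{p\tau})}{\mu p\sqrt\eps}\right).
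\end{equation}
We prove that, for convex sample losses, accuracy $\eps$ is reached after
\begin{equation}\label{eq:new}
O\left(\Big(\frac{\tau\sqrt\kappa}{p}+\frac{\cL}{\mu n}\Big)\log\frac\Delta\eps+\frac{\tr(A^{-1}\Sigma)}{n\eps}\right)
\end{equation}
iterations, where $O$ hides only an absolute constant. Here $\Delta$ is the initial error, $\cL\le L$ measures how fast the noise changes with $x$, and $\Sigma$ is the noise covariance at $x^\star$. The matrix $A\succ0$ is any matrix with
\begin{equation}\label{eq:growth}
f(x)-f^\star\ge\tfrac12(x-x^\star)^\top A(x-x^\star)\quad\text{for all }x,
\end{equation}
and the updates of the method do not use it.

The choice $A=\mu I$ is always allowed and gives the noise term $\bar\sigma^2/(\mu n\eps)$. So the factor $\sqrt\kappa$ in the second term of \eqref{eq:old}, the whole third term, and the hidden logarithms all disappear. If $f$ is quadratic, $A$ may be its Hessian, which gains up to another factor $\kappa$. We also show that each term of \eqref{eq:new} is necessary. In particular, \eqref{eq:old} cannot hold as stated, because it has no term $\cL/(\mu n)$. Non-convex sample losses, which the assumptions of \cite{trimbach} permit, are covered with $\cL\le\kappa L$ and an additional factor $O(\log^2(2\kappa))$. We do not claim optimality in that case.

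After the related work and the assumptions, Section~\ref{sec:inner} presents the inner method. Section~\ref{sec:outer} places it in an outer shell and states the main theorem and the lower bounds. All proofs are in Section~\ref{sec:proofs}.

\subsection{Related work}

With exact gradients, optimal decentralized methods are known for static \cite{scaman} and time-varying \cite{kovalev,lilin} networks. With stochastic gradients, accelerated methods for time-varying networks were given in \cite{rogozin,lobanov}. The closest recent result is due to Sun and Yuan \cite{sunyuan}. On a static graph with spectral gap $1-\beta$ they obtain $\tilde O\big((\sqrt{\kappa/(1-\beta)}+\sigma^2/(\mu n\eps))\log\frac1\eps\big)$ iterations. The case without strong convexity is solved up to logarithms in \cite{kluger}. The results of \cite{rogozin,lobanov,sunyuan} do not need smooth samples. However, they assume a variance bound $\sigma^2$ at all points, which fails already for least squares, and their noise terms are worst-case ones.

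On a single machine, Woodworth and Srebro \cite{woodworth} showed that noise bounded only at the optimum forces $\Omega(\kappa)$ samples and that minibatching restores acceleration; see also \cite{ilandarideva}. Instance-dependent noise terms were obtained by streaming versions of SVRG, under self-concordance in \cite{frostig} and with a Lipschitz Hessian in \cite{jiang}. One can simulate such methods on a network by averaging each gradient to high precision, but this multiplies the communication by a logarithm. To our knowledge, \eqref{eq:new} is the first bound in the setting of \cite{koloskova} that is tight up to a constant, and the first accelerated one there with an instance-dependent noise term. It needs neither second-order smoothness nor strong convexity of the individual $f_i$.

Our construction uses several known tools. The momentum scheme with gradient tracking and its analysis through a linear lower model follow \cite{jakovetic,lilin}. The recursive gradient estimator is SARAH \cite{sarah}, with random refreshes as in PAGE \cite{page}. The outer shell is of the streaming SVRG type \cite{frostig,jiang}, and our noise measure is an offset complexity in the spirit of \cite{liang}. The new ingredient is the way refreshes are combined with communication. Precise averaging is done only once in about $\log n$ steps, and the result is reweighted so that the network average of the search direction is exactly unbiased.

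\subsection{Notation and Assumptions}

A matrix $X\in\R^{d\times n}$ has columns $x_i$, one per node, with average $\bar x$. A vector is identified with the matrix whose columns all equal it. We put $\Pi X=X-\bar x$ and use the normalized norm $\|X\|^2=\frac1n\sum_i\|x_i\|^2=\|\bar x\|^2+\|\Pi X\|^2$. The matrix $\nabla\mathbf f(X)$ has columns $\nabla f_i(x_i)$. A \emph{batch} $\mathcal B$ of size $b$ consists of $b$ fresh samples at every node, and column $i$ of $\nabla F(X;\mathcal B)$ is the mean of $\nabla F_i(x_i,\xi)$ over the samples of node $i$. We write $\Var v=\E\|v-\E v\|^2$, $\chi=\tau/p$ and
\[
B_i(x,y)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle .
\]

\begin{assumption}[Smoothness]\label{as:smooth}
Every $F_i(\cdot,\xi)$ has an $L$-Lipschitz gradient, and $\E\nabla F_i(x,\xi)=\nabla f_i(x)$.
\end{assumption}

\begin{assumption}[Convexity]\label{as:convex}
Every $f_i$ is convex, and $f$ is $\mu$-strongly convex with $\mu>0$.
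\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
The quantities
\[
\bar\zeta^2=\|\nabla\mathbf f(x^\star)\|^2,\qquad \Sigma=\frac1n\sum_{i=1}^n\Cov\nabla F_i(x^\star,\xi),\qquad\bar\sigma^2=\tr\Sigma
\]
are finite. For some $\cL\in[\mu,\kappa L]$ and all $i,x,y$,
\begin{equation}\label{eq:cL}
\Var\big[\nabla F_i(x,\xi)-\nabla F_i(y,\xi)\big]\le2\cL\,B_i(x,y).
\end{equation}
\end{assumption}

Condition \eqref{eq:cL} adds nothing to the assumptions of \cite{trimbach}. There every $f_i$ is $\mu$-strongly convex, so the left side is at most $L^2\|x-y\|^2\le2\kappa LB_i(x,y)$. If the samples $F_i(\cdot,\xi)$ are convex, co-coercivity gives \eqref{eq:cL} with $\cL=L$. For exact gradients or additive noise the left side vanishes, and we take $\cL=\mu$.

\begin{assumption}[Expected consensus rate]\label{as:net}
The mixing matrices $W^{(t)}$ are doubly stochastic, supported on the current graph, and independent of each other and of the samples. For every $j\ge0$, the product $W_{j,\tau}$ of the matrices of the window $j\tau\le t<(j+1)\tau$, in the order in which they are applied, satisfies $\E\|XW_{j,\tau}-\bar x\|^2\le(1-p)\|\Pi X\|^2$ for all $X$.
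\end{assumption}

All nodes start from the same point $x^0$. We set
\[
\Delta=f(x^0)-f^\star+\frac{\bar\zeta^2+\bar\sigma^2}{L},\qquad \cE(X)=f(\bar x)-f^\star+\frac L2\|\Pi X\|^2 .
\]
Since $\cE(X)\ge\frac1n\sum_if(x_i)-f^\star\ge\frac\mu2\|X-x^\star\|^2$, the error $\cE$ controls the local iterates as well as the criterion $\mu\|\bar x-x^\star\|^2$ of \cite{trimbach}. We use the constants
\[
\lambda=\min\Big\{1,\frac\cL L\Big\},\quad r=2\max\Big\{1,\frac\cL L\Big\},\quad \eta=\frac1{4L},\quad\theta=\frac1{4\sqrt\kappa},\quad\rho=\frac1{100r}.
\]
Thus $\lambda rL=2\cL$ and $2\le r\le2\kappa$, and $r=2$ whenever $\cL\le L$.

\section{Decentralized SGD with Momentum and Rare Refreshes}\label{sec:inner}

For $\gamma\in(0,1)$, the operation $\Mix_\gamma(X)$ waits for the next window and then gossips $X$ during $\lceil p^{-1}\ln(1/\gamma)\rceil$ windows. It takes $O(\chi\ln(e/\gamma))$ iterations and preserves $\bar x$. Conditionally on the past,
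\begin{equation}\label{eq:mix}
\E\|\Pi\Mix_\gamma(X)\|^2\le\gamma\|\Pi X\|^2 .
\end{equation}
The upper bounds use no other property of the network.

A fresh stochastic gradient is noisy, and it takes about $\chi\ln n$ iterations to spread this noise over the network. The difference of two gradients of one sample at consecutive iterates is much less noisy, and $O(\chi)$ iterations will suffice for it. Algorithm~\ref{alg:inner} therefore tracks differences and takes a fresh gradient only once in about $\ell$ steps.

Let $q_t=1$ if $\ell$ divides $t$, and $q_t=1/\ell$ otherwise. Before the run the nodes draw independent coins $I_t\sim\mathrm{Bernoulli}(q_t)$, $0\le t<K$, from a common seed. They redraw the whole sequence until $\sum_tI_t\le2+4K/\ell$.

\begin{algorithm}[ht]
\caption{Momentum DSGD with rare refreshes}\label{alg:inner}
\begin{algorithmic}[1]
\REQUIRE $X_0$, integers $K,\ell,b\ge1$, a number $\nu\in[1,n]$. Set $Z_0=X_0$, $V_0=S_0=0$.
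\FOR{$t=0,\dots,K-1$}
\STATE $Y_t=(X_t+\theta Z_t)/(1+\theta)$
\IF{$t\ge1$}
\STATE $D_t=\nabla F(Y_t;\mathcal B_t)-\nabla F(Y_{t-1};\mathcal B_t)$ with a batch $\mathcal B_t$ of size $b$
\STATE $V_t=V_{t-1}^++D_t$,\quad $S_t=\Mix_\rho(S_{t-1}+C_{t-1}+D_t)$
\ENDIF
\IF{$I_t=1$}
\STATE $G_t=\nabla F(Y_t;\mathcal B'_t)$ with a batch $\mathcal B_t'$ of size $\ell b$
\STATE $V_t^+=G_t$,\quad $C_t=\Mix_{\rho/\nu}(G_t-V_t)$
\ELSE
\STATE $V_t^+=V_t$,\quad $C_t=0$
\ENDIF
\STATE $U_t=S_t+C_t/q_t$
\STATE $X_{t+1}=\Mix_\rho(Y_t-\eta U_t)$,\quad $Z_{t+1}=\Mix_\rho\big((1-\theta)Z_t+\theta Y_t-\frac\eta\theta U_t\big)$
\ENDFOR
\RETURN $X_K$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:inner}
Let Assumptions \ref{as:smooth}--\ref{as:net} hold and let
\[
b\ge b_0:=\frac{1000\lambda r}{\nu}\Big(\frac1\theta+\frac{\ell^2}{(1-\theta)^\ell}\Big).
\]
Then Algorithm~\ref{alg:inner} takes $O\big((K+\ell)(b+\chi\ln r+\chi\ell^{-1}\ln\nu)\big)$ iterations, and for an absolute constant $c_1$,
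\[
\E\,\cE(X_K)\le c_1\left[(1-\theta)^K\Big(r\cE(X_0)+\frac{\bar\zeta^2+\bar\sigma^2}L\Big)+\frac{\bar\sigma^2}{L\theta\nu b}\right].
\]
For $\ell=1$ the same holds if $D_t$ is replaced by $0$.
\end{theorem}

\begin{remark}\label{rem:single}
The variant with $\ell=1$ and $D_t=0$ evaluates each sample once and needs no coins, exactly like DSGD. Let $\eps\le\Delta/2$ and take $\nu=n$, $K=\lceil\theta^{-1}\ln(2c_1r\Delta/\eps)\rceil$ and $b=\lceil b_0+2c_1\bar\sigma^2/(L\theta n\eps)\rceil$. It then reaches accuracy $\eps$ in
\[
O\Big(\Big(\chi\sqrt\kappa\ln(rn)+\frac{\cL}{\mu n}+\frac{\bar\sigma^2}{\mu n\eps}\Big)\ln\frac{r\Delta}\eps\Big)
\]
iterations. We use the second evaluation of a sample to remove the extra logarithms and to obtain the instance-dependent noise term.
\end{remark}

\section{Optimally Accelerated DSGD}\label{sec:outer}

\subsection{Linear shell}

Catalyst adds a quadratic term to the objective. We add a linear term, which moves the point where the noise is small. Given an anchor $X$ and a matrix $S$, let
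\begin{equation}\label{eq:tilt}
\tilde F_i(x,\xi)=F_i(x,\xi)+\langle s_i-\nabla F_i(x_i,\xi),x\rangle .
\end{equation}
The gradient of $\tilde F_i$ at $x_i$ is $s_i$ and has no noise. If $\bar s$ estimates $\frac1n\sum_i\nabla f_i(x_i)$ with error $e$, the new global objective is $f(x)+\langle e,x\rangle$. The effect of such an error is measured by the convex function
\[
\Psi(v)=\max_x\big\{\langle v,x^\star-x\rangle-(f(x)-f^\star)\big\},\qquad \frac{\|v\|^2}{2L}\le\Psi(v)\le\frac{\|v\|^2}{2\mu}.
\]
Let $e^\star_m$ be the column average of $\nabla F(x^\star;\mathcal B)$ for a batch of size $m$. It has mean zero and covariance $\Sigma/(nm)$. Define
\[
\cR(m)=\E\,\Psi(4e_m^\star).
\]
This quantity depends only on $f$ and on the noise at $x^\star$, and not on the network.

\subsection{Application of the shell}

The method has two free parameters, a real $\Lambda\ge1$ and an integer $m\ge1$. Let $c_0\ge16$ be an absolute constant, fixed in the proof. Put $\cK=2\cL/\mu=\lambda r\kappa$ and
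\begin{equation}\label{eq:par}
\begin{gathered}
\nu=\min\{n,\cK e^\Lambda\},\qquad \phi=\frac1{c_0}\min\Big\{1,\frac\cK\nu\Big\},\qquad \ell=\lceil1+\ln\nu\rceil,\\
J=\Big\lceil\frac{2\Lambda}{\ln(1/\phi)}\Big\rceil,\qquad K=\Big\lceil\frac1\theta\ln\frac r\phi\Big\rceil,\\
b=\Big\lceil\max\Big\{b_0,\frac{\lambda r}{\theta\nu\phi}\Big\}\Big\rceil,\qquad
m_k=\Big\lceil\max\Big\{\frac{m}{2^{J-1-k}},\frac{\cK}{\nu\phi}\Big\}\Big\rceil .
\end{gathered}
\end{equation}
These choices do not involve $\Delta$, $\bar\zeta$, $\Sigma$ or $A$.

\begin{algorithm}[ht]
\caption{Optimally accelerated DSGD}\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE $x^0$, $\Lambda$, $m$. Set $X^0=x^0$ and $S^{-1}=G^{-1}=0$.
\FOR{$k=0,\dots,J-1$}
\STATE $G^k=\nabla F(X^k;\mathcal B^k)$ with a batch $\mathcal B^k$ of size $m_k$
\STATE $S^k=\Mix_{\phi/(3\nu)}(S^{k-1}+G^k-G^{k-1})$
\STATE Form the losses \eqref{eq:tilt} with $X=X^k$ and $S=S^k$.
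\STATE Run Algorithm~\ref{alg:inner} on them from $X^k$ with parameters $K,\ell,b,\nu$. Call the output $X^{k+1}$.
\ENDFOR
\RETURN $X^J$
\end{algorithmic}
\end{algorithm}

A gradient of $\tilde F_i$ costs two gradients of $F_i$. In the differences $D_t$ the linear term cancels. Hence every sample is evaluated at no more than two points and is then discarded.

\subsection{Convergence of Algorithm \ref{alg:outer}}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:smooth}--\ref{as:net} hold. Algorithm~\ref{alg:outer} stops after at most
\begin{equation}\label{eq:T}
2m+O\Big(\Big(\frac{\tau\sqrt\kappa}p\ln r+\frac\cL{\mu n}\Big)\Lambda\ln r\Big)
\end{equation}
iterations, and its output satisfies
\begin{equation}\label{eq:err}
\E\,\cE(X^J)\le2e^{-\Lambda}\Delta+\sum_{j\ge0}4^{-j}\,\cR\big(\lceil m/2^j\rceil\big).
\end{equation}
For every $A$ satisfying \eqref{eq:growth} and every $m$, the sum is at most $16\tr(A^{-1}\Sigma)/(nm)$. If $f$ is twice differentiable at $x^\star$ with Hessian $H$, the sum is also at most $(16+o(1))\tr(H^{-1}\Sigma)/(nm)$ as $m\to\infty$.

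In particular, let $\cL\le L$ and $\eps\le\Delta/2$. Then $\E\,\cE(X^J)\le\eps$ is attained within the number of iterations \eqref{eq:new}.
\end{theorem}

For example, consider well-specified least squares with bounded features and label noise of variance $s^2$. Then $\Sigma=s^2H$, and the last term of \eqref{eq:new} is $s^2d/(n\eps)$, with no dependence on conditioning. On a static symmetric network, $\Mix$ can be implemented by Chebyshev iterations \cite{scaman}, and the theorem holds with $(1-\beta)^{-1/2}$ in place of $\tau/p$. For additive noise this removes from the bound of \cite{sunyuan} both the hidden logarithms and the factor $\log\frac1\eps$ in the noise term.

The lower bounds allow arbitrary reuse of samples and messages of any length. A method is \emph{zero-respecting} if a coordinate of a node's query, message or output can be nonzero only after it was nonzero in a gradient computed, or a message received, by that node. Algorithm~\ref{alg:outer} with $x^0=0$ is zero-respecting. As in \cite{scaman}, we allow the sequence space $\ell_2$ in place of $\R^d$. The proof of \eqref{eq:new} with $A=\mu I$ is valid there without change.

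\begin{theorem}\label{th:lower}
Let $n\ge2$, $2\mu\le\cL\le L$, $\sigma^2\le L\Delta_0/2$ and $\eps\le e^{-25}\Delta_0$. Consider all problems with convex samples that satisfy Assumptions \ref{as:smooth}--\ref{as:net} with $x^0=0$, $\Delta\le\Delta_0$ and $\bar\sigma^2\le\sigma^2$. Suppose a method guarantees $\E f(\bar x)-f^\star\le\eps$ on them after $T$ iterations. Then:
\begin{enumerate}
\item[(a)] $T\ge\frac{\cL}{2\mu n}\ln\frac{\Delta_0}\eps$, already on problems with $\bar\sigma=\bar\zeta=0$.
\item[(b)] If the method is zero-respecting, $T\ge\frac{\tau\sqrt\kappa}{14p}\ln\frac{\Delta_0}\eps$.
\item[(c)] If $\mu I\preceq A\preceq LI$, $\Sigma\succeq0$ and $\tr\Sigma\le\sigma^2$, then $T\ge\frac{\tr(A^{-1}\Sigma)}{16n\eps}$, already on quadratics with Hessian $A$ and noise covariance $\Sigma$.
\end{enumerate}
Parts (a), (b), and (c) with $A=\mu I$, also hold for the weaker guarantee $\frac\mu2\E\|\bar x-x^\star\|^2\le\eps$.
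\end{theorem}

The complexity of this class for zero-respecting methods is therefore
\[
\Theta\left(\Big(\frac{\tau\sqrt\kappa}p+\frac\cL{\mu n}\Big)\ln\frac{\Delta_0}\eps+\frac{\sigma^2}{\mu n\eps}\right).
\]
The accelerated linear rate is attainable exactly when $\cL=O(n\chi\sqrt{L\mu})$. A small $\bar\sigma$ is not enough.

\begin{remark}
The problems in (a) satisfy all assumptions of \cite{trimbach}. Take $\cL=L$, $n=2$, $\tau=p=1$, and fix $\Delta_0/\eps$. Then $\Omega(\kappa)$ iterations are necessary, whereas \eqref{eq:old} gives $\tilde O(\sqrt\kappa)$. The argument in \cite{trimbach} applies the DSGD bound to the Catalyst subproblems with the values $\bar\sigma,\bar\zeta$ of the original problem. That bound requires their values at the minimizers of the subproblems.
\end{remark}

\section{Proofs of Theorems}\label{sec:proofs}

Both upper bounds use the distance
\[
\dd(X,Y)^2=\|\nabla\mathbf f(X)-\nabla\mathbf f(Y)\|^2+\frac1{\lambda n}\sum_{i=1}^n\Var\big[\nabla F_i(x_i,\xi)-\nabla F_i(y_i,\xi)\big].
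\]
It is a Hilbert-space distance between images of $X$ and $Y$, so it satisfies the triangle inequality. For a batch of size $b$, the matrix $\nabla F(X;\mathcal B)-\nabla F(Y;\mathcal B)$ has second moment at most $\dd(X,Y)^2$ and variance at most $\lambda\dd(X,Y)^2/b$. Moreover,
\begin{equation}\label{eq:d}
\dd(X,Y)^2\le\frac{2rL}n\sum_{i=1}^nB_i(x_i,y_i),\qquad \dd(X,x^\star)^2\le4rL\,\cE(X).
\end{equation}
The first inequality follows from co-coercivity of $\nabla f_i$, from \eqref{eq:cL}, and from $L+\cL/\lambda\le rL$. For the second, apply the first to both terms of $2\dd(X,\bar x)^2+2\dd(\bar x,x^\star)^2$. All second moments below are finite, by induction on the steps and Assumptions \ref{as:smooth} and \ref{as:noise}.

\subsection{Proof of Theorem \ref{th:inner}}

A step without a refresh takes $O(b+\chi\ln r)$ iterations. There are at most $2+4K/\ell$ refreshes, and each adds $O(\ell b+\chi\ln(r\nu))$ iterations. This gives the iteration count.

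Since $\sum_tq_t\le1+2K/\ell$, Markov's inequality shows that an independent coin sequence is accepted with probability at least $1/2$. As $\cE\ge0$, conditioning on acceptance at most doubles $\E\,\cE(X_K)$. We may therefore assume that the coins are independent. For the analysis we define $G_t$ at every step, with a batch independent of $I_t$.

Write $y_{t,i}$ for the columns of $Y_t$, and let
\[
h_t(x)=\frac1n\sum_iB_i(x,y_{t,i}),\qquad l_t=f-h_t,\qquad\nabla_t=\frac1n\sum_i\nabla f_i(y_{t,i}).
\]
The function $l_t$ is affine with gradient $\nabla_t$. Hence $h_t$ is $\mu$-strongly convex, and
\begin{equation}\label{eq:h}
0\le h_t(x)\le\frac L2\big(\|x-\bar y_t\|^2+\|\Pi Y_t\|^2\big).
\end{equation}
Strong convexity at the midpoint of $x^\star$ and $\bar y_t$, where $h_t\ge0$, gives
\begin{equation}\label{eq:mid}
\frac\mu4\|\bar y_t-x^\star\|^2\le h_t(x^\star)+h_t(\bar y_t)\le h_t(x^\star)+\frac L2\|\Pi Y_t\|^2 .
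\end{equation}

Mixing preserves averages, so $\bar s_t=\bar v_t$ by induction. Thus
\begin{equation}\label{eq:unb}
\bar u_t=\bar v_t+\frac{I_t}{q_t}(\bar g_t-\bar v_t),\qquad \E_t\bar u_t=\nabla_t,
\end{equation}
where $\E_t$ conditions on everything computed before $I_t$ is read. Define
\begin{gather*}
\va_t=\E h_t(\bar x_t),\qquad \va^\star_t=\E h_t(x^\star),\qquad \vu_t=\E\|\bar u_t\|^2,\qquad\delta_t=\E\,\dd(Y_t,Y_{t-1})^2,\\
\vc_t=\E\|\bar u_t-\nabla_t\|^2+q_t^{-2}\E\|\Pi C_t\|^2,\qquad \vs_t=\E\|\Pi S_t\|^2,\qquad P_t=\E\|\Pi Y_t\|^2,\\
Q_t=\E\big[\|\Pi X_t\|^2+\theta^2\|\Pi Z_t\|^2\big],\qquad
\Phi_t=\E\Big[f(\bar x_t)-f^\star+\frac\mu8\|\bar z_t-x^\star\|^2\Big],
\end{gather*}
with $\delta_t=0$ for $t\le0$. For a nonnegative sequence put $\ws{\va}=\sum_{t=0}^{K-1}\omega_t\va_t$, where $\omega_t=(1-\theta)^{K-1-t}$. A shift of the index costs at most a factor two: $\sum_{t=1}^{K-1}\omega_t\va_{t-1}\le2\ws\va$. Finally, let
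\[
\Gamma=\frac12\ws\va+\frac\theta2\ws{\va^\star}+\frac\eta4\ws\vu,\qquad M=\eta\ws\vc+2\rho\eta\ws\delta+\frac{3\omega_0Q_0}\eta .
\]
We show that the potential gains $\Gamma$, that all errors are bounded by $M$, and that $\Gamma$ absorbs $M$.

\begin{lemma}[Descent]\label{lem:descent}
$\Phi_K+\Gamma\le(1-\theta)^K\Phi_0+\eta\ws\vc+L\ws P$.
\end{lemma}

\begin{proof}
We have $\bar x_{t+1}=\bar y_t-\eta\bar u_t$. By \eqref{eq:h},
\[
f(\bar x_{t+1})\le l_t(\bar y_t)-\eta\langle\nabla_t,\bar u_t\rangle+\frac\eta8\|\bar u_t\|^2+\frac L2\|\Pi Y_t\|^2 .
\]
Let $w=(1-\theta)\bar z_t+\theta\bar y_t-x^\star$. Since $\theta^2/\eta=\mu/4$,
\[
\frac\mu8\|\bar z_{t+1}-x^\star\|^2=\frac\mu8\|w\|^2-\theta\langle\bar u_t,w\rangle+\frac\eta2\|\bar u_t\|^2 .
\]
Convexity of the squared norm and \eqref{eq:mid} give
\[
\frac\mu8\|w\|^2\le(1-\theta)\frac\mu8\|\bar z_t-x^\star\|^2+\frac\theta2h_t(x^\star)+\frac{\theta L}4\|\Pi Y_t\|^2 .
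\]
From $\theta(\bar z_t-\bar y_t)=\bar y_t-\bar x_t$ we get $\theta w=(1-\theta)(\bar y_t-\bar x_t)+\theta(\bar y_t-x^\star)$. Therefore
\[
l_t(\bar y_t)-\theta\langle\nabla_t,w\rangle=(1-\theta)\big(f(\bar x_t)-h_t(\bar x_t)\big)+\theta\big(f^\star-h_t(x^\star)\big).
\]
Combine these four relations and take expectations. By \eqref{eq:unb}, $\E\langle\bar u_t,w\rangle=\E\langle\nabla_t,w\rangle$ and $\E\langle\nabla_t,\bar u_t\rangle=\E\|\nabla_t\|^2\ge\vu_t-\vc_t$. We obtain
\[
\Phi_{t+1}\le(1-\theta)\Phi_t-(1-\theta)\va_t-\frac\theta2\va_t^\star-\frac{3\eta}8\vu_t+\eta\vc_t+LP_t .
\]
Multiply by $\omega_t$ and sum over $t$. \qed
\end{proof}

\begin{lemma}[Consensus]\label{lem:cons}
$\ws P\le\eta M$, $\ Q_K\le\eta M$, and $\eta\ws\delta\le r(2\Gamma+M/4)$.
\end{lemma}

\begin{proof}
We have $\vs_0=0$. By \eqref{eq:mix} and $\E\|D_t\|^2\le\delta_t$, also $\vs_t\le3\rho(\vs_{t-1}+\vc_{t-1}+\delta_t)$. Hence $\ws\vs\le6\rho(\ws\vs+\ws\vc)+3\rho\ws\delta$. Since $\rho\le1/100$,
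\begin{equation}\label{eq:s}
\ws\vs+\ws\vc\le2\big(\ws\vc+2\rho\ws\delta\big).
\end{equation}
Next, $P_t\le2Q_t$ and $\E\|\Pi U_t\|^2\le2(\vs_t+\vc_t)$. Applying \eqref{eq:mix} to the updates of $X$ and $Z$ gives
\begin{equation}\label{eq:Q}
Q_{t+1}\le\rho\big(3P_t+3Q_t+5\eta^2\E\|\Pi U_t\|^2\big)\le\rho\big(9Q_t+10\eta^2(\vs_t+\vc_t)\big).
\end{equation}
Summing and using \eqref{eq:s}, we get $0.82\ws Q\le\omega_0Q_0+0.4\eta^2(\ws\vc+2\rho\ws\delta)$. So $\ws P\le2\ws Q\le\eta M$. Because $\omega_{K-1}=1$, \eqref{eq:Q} also gives $Q_K\le\rho(4.5+20)\eta M\le\eta M$.

For the last claim, use the triangle inequality through $\bar x_t=\bar y_{t-1}-\eta\bar u_{t-1}$, and then \eqref{eq:d} and \eqref{eq:h}. For $t\ge1$,
\[
\delta_t\le4rL\,\E\big[h_t(\bar x_t)+h_{t-1}(\bar x_t)\big]\le4rL\va_t+2rL^2(\eta^2\vu_{t-1}+P_{t-1}).
\]
Thus $\eta\ws\delta\le r\big(\ws\va+\frac\eta4\ws\vu+\frac M4\big)\le r(2\Gamma+M/4)$. \qed
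\end{proof}

\begin{lemma}[Variance]\label{lem:var}
$\displaystyle\eta\ws\vc\le\eta\omega_0\vc_0+\frac\Gamma{10}+3\rho\eta\ws\delta+\frac{2\bar\sigma^2}{L\theta\nu b}$.
\end{lemma}

\begin{proof}
Let $t\ge1$. The coin $I_t$ is independent of $(G_t,V_t)$. So \eqref{eq:unb} and \eqref{eq:mix} give
\begin{equation}\label{eq:c}
\vc_t\le\ell\Big(\E\|\bar g_t-\bar v_t\|^2+\frac\rho\nu\E\|G_t-V_t\|^2\Big).
\end{equation}
Condition on $I_0,\dots,I_{t-1}$, and let $j<t$ be the last step with $I_j=1$. The forced refreshes ensure $j\ge t-\ell$. With $N_k=G_k-\nabla\mathbf f(Y_k)$,
\[
G_t-V_t=N_t-N_j-\sum_{k=j+1}^t\big[D_k-\nabla\mathbf f(Y_k)+\nabla\mathbf f(Y_{k-1})\big].
\]
Given what precedes it, each matrix on the right is centred and has independent columns. So all their columns are mutually orthogonal in $L^2$. It follows that the variances add up and that $\E\|\bar g_t-\bar v_t\|^2=\frac1n\E\|G_t-V_t\|^2$.

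The conditional variance of $N_k$ is at most $(2\lambda\dd(Y_k,x^\star)^2+2\bar\sigma^2)/(\ell b)$. That of the $k$-th bracket is at most $\lambda\dd(Y_k,Y_{k-1})^2/b$. Also,
\[
\dd(Y_j,x^\star)^2\le2\dd(Y_t,x^\star)^2+2\ell\sum_{k=j+1}^t\dd(Y_k,Y_{k-1})^2 .
\]
Extend the sums to all $k\ge1$ with $t-\ell<k\le t$ and remove the conditioning. Since $\E\,\dd(Y_t,x^\star)^2\le2rL\va_t^\star$ by \eqref{eq:d},
\begin{equation}\label{eq:GV}
\E\|G_t-V_t\|^2\le\frac{12\lambda rL\va_t^\star+4\bar\sigma^2}{\ell b}+\frac{5\lambda}b\sum_{k=t-\ell+1}^t\delta_k .
\end{equation}
By \eqref{eq:c} and $\nu\le n$, $\vc_t$ is at most $2\ell/\nu$ times the right side of \eqref{eq:GV}. We have $\sum_t\omega_t\le1/\theta$, and $\omega_t\le(1-\theta)^{-\ell}\omega_k$ for $k>t-\ell$. Hence
\[
\eta\ws\vc\le\eta\omega_0\vc_0+\frac{6\lambda r}{\nu b}\ws{\va^\star}+\frac{10\lambda\ell^2}{\nu b(1-\theta)^\ell}\,\eta\ws\delta+\frac{2\bar\sigma^2}{L\theta\nu b}.
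\]
As $b\ge b_0$, the two middle coefficients are at most $\theta/20$ and $\rho$. This proves the lemma, even with $\rho$ in place of $3\rho$.

Now consider the variant $\ell=1$, $D_t=0$. There $\bar u_t=\bar g_t$ and
\[
G_t-V_t=N_t-N_{t-1}+\nabla\mathbf f(Y_t)-\nabla\mathbf f(Y_{t-1}).
\]
The number $v=\E\|N_t\|^2+\E\|N_{t-1}\|^2$ is bounded by the right side of \eqref{eq:GV}, as above. Moreover $\vc_t\le v/n+\frac\rho\nu(2v+2\delta_t)\le2v/\nu+2\rho\delta_t$. The same summation gives the lemma. \qed
\end{proof}

To finish, put $E=\omega_0(\eta\vc_0+3Q_0/\eta)+2\bar\sigma^2/(L\theta\nu b)$. Lemmas \ref{lem:var} and \ref{lem:cons} and $\rho r=1/100$ give
\[
M\le5\rho\eta\ws\delta+\frac\Gamma{10}+E\le\frac\Gamma5+\frac M{80}+E,\qquad\text{so}\qquad M\le\frac\Gamma4+2E.
\]
By Lemmas \ref{lem:descent} and \ref{lem:cons},
\[
\E\,\cE(X_K)\le\Phi_K+\frac L2Q_K\le(1-\theta)^K\Phi_0+2M-\Gamma\le(1-\theta)^K\Phi_0+4E .
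\]
The initial quantities satisfy $\omega_0\le2(1-\theta)^K$, $\Phi_0\le\frac54\cE(X_0)$ and $Q_0/\eta\le16\,\cE(X_0)$. Finally, $Y_0=X_0$, $V_0=0$ and $q_0=1$, so \eqref{eq:d} gives
\[
\vc_0\le\E\|G_0\|^2\le8rL\,\cE(X_0)+2(\bar\zeta^2+\bar\sigma^2).
\]
Substituting these bounds proves the theorem. \qed

\subsection{Proof of Theorem \ref{th:main}}

\subsubsection{Properties of $\cR$.}
The vector $e^\star_{m+1}$ is the average of its $m+1$ leave-one-out versions, and each is distributed as $e_m^\star$. Since $\Psi$ is convex, $\cR$ is non-increasing. Condition \eqref{eq:growth} gives $\Psi(v)\le\frac12v^\top A^{-1}v$. Together with $\Psi(v)\ge\|v\|^2/(2L)$ this yields
\begin{equation}\label{eq:R}
\frac{8\bar\sigma^2}{Lnm}\le\cR(m)\le\frac{8\tr(A^{-1}\Sigma)}{nm}.
\end{equation}
So the sum in \eqref{eq:err} is at most $16\tr(A^{-1}\Sigma)/(nm)$.

Suppose $f$ has Hessian $H$ at $x^\star$, and fix $\alpha\in(0,1)$. Then \eqref{eq:growth} holds with $A=\alpha H$ on a ball of some radius $\varrho>0$ around $x^\star$. The maximum defining $\Psi(v)$ is attained within distance $\|v\|/\mu$ of $x^\star$. Therefore
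\[
\Psi(v)\le\frac{v^\top H^{-1}v}{2\alpha}+\frac{\|v\|^2}{2\mu}\mathbf 1\{\|v\|>\mu\varrho\}.
\]
The variables $m\|e_m^\star\|^2$ converge in law by the central limit theorem, and their means equal the mean of the limit. So they are uniformly integrable, and the second term contributes $o(1/m)$ to $\cR(m)$. Letting $\alpha\to1$ gives $\limsup_m nm\cR(m)\le8\tr(H^{-1}\Sigma)$. The asymptotic claim follows by dominated convergence in $j$, using \eqref{eq:R} with $A=\mu I$.

\subsubsection{One outer iteration.}
Write
\[
\cE_k=\E\,\cE(X^k),\qquad R_k=\cR(m_k),\qquad\pi_k=\frac{\E\|\Pi S^k\|^2}{rL}.
\]
Fix $k$. By induction $\bar s^k=\bar g^k$. So the inner objective is $\tilde f(x)=f(x)+\langle e,x\rangle$ with $e=\bar g^k-\frac1n\sum_i\nabla f_i(x_i^k)$. Let $\tilde x$, $\tilde\cE$, $\tilde\zeta^2$ and $\tilde\sigma^2$ be its minimizer, error function, heterogeneity and noise. Linear terms change neither gradient differences nor the $B_i$. Conditionally on the past, the inner problem thus satisfies our assumptions with the same $L,\mu,\cL$.

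Since $\Psi(e)=\tilde f(x^\star)-\tilde f(\tilde x)$, every $X$ satisfies
\[
\tilde\cE(X)=\cE(X)+\langle e,\bar x-x^\star\rangle+\Psi(e).
\]
The error $e$ is centred given $X^k$. Also $\langle2e,x^\star-\bar x\rangle\le\Psi(2e)+\cE(X)$ by the definition of $\Psi$. These two facts give
\begin{equation}\label{eq:transfer}
\E\,\tilde\cE(X^k)=\cE_k+\E\Psi(e),\qquad \cE(X)\le2\tilde\cE(X)+\Psi(2e)\quad\text{for all }X.
\end{equation}

Let $e^\star$ be the column average of $\nabla F(x^\star;\mathcal B^k)$. By independence of the nodes, \eqref{eq:d} and $nm_k\ge\cK/\phi$,
\[
\E\|e-e^\star\|^2\le\frac{4\lambda rL\,\cE_k}{nm_k}\le4\mu\phi\,\cE_k .
\]
Convexity and $\Psi(0)=0$ give $2\Psi(e)\le\Psi(2e)\le\frac12\Psi(4e^\star)+\frac4\mu\|e-e^\star\|^2$. As $\phi\le1/16$,
\begin{equation}\label{eq:psi}
\E\Psi(2e)\le\tfrac12R_k+16\phi\,\cE_k,\qquad\E\Psi(e)\le R_k+\cE_k .
\end{equation}

Put $\dd_k=\dd(X^k,\tilde x)$. Since $\nabla f(\tilde x)=-e$, we have $\frac1n\sum_iB_i(x^\star,\tilde x)=\Psi(e)$. The triangle inequality through $x^\star$ and \eqref{eq:d} give
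\[
\E\,\dd_k^2\le8rL\,\cE_k+4rL\,\E\Psi(e)\le12rL(\cE_k+R_k).
\]
We have $\nabla\tilde F_i(\tilde x,\xi)=s_i^k+\nabla F_i(\tilde x,\xi)-\nabla F_i(x_i^k,\xi)$, so $\tilde\sigma^2\le\lambda\dd_k^2$. The expectations of these gradients average to zero over the nodes, so their matrix is unchanged by $\Pi$. Hence $\tilde\zeta^2\le2\|\Pi S^k\|^2+2\dd_k^2$.

By \eqref{eq:par}, $(1-\theta)^K\le\phi/r$ and $\lambda/(\theta\nu b)\le\phi/r$. Theorem~\ref{th:inner}, applied conditionally on the past, gives
\[
\E\,\tilde\cE(X^{k+1})\le c_1\phi\;\E\Big[\tilde\cE(X^k)+\frac{2\|\Pi S^k\|^2+4\dd_k^2}{rL}\Big]\le50c_1\phi(\cE_k+R_k+\pi_k).
\]
With \eqref{eq:transfer} and \eqref{eq:psi} we arrive at
\begin{equation}\label{eq:rec}
\cE_{k+1}\le(100c_1+16)\,\phi\,(\cE_k+R_k+\pi_k)+\tfrac12R_k .
\end{equation}

\subsubsection{Number of outer iterations.}
It remains to control $\pi_k$. Let
\[
\beta_k=\frac{\E\|G^k-\nabla\mathbf f(x^\star)\|^2}{rL},\qquad w_k=\frac\phi\nu(\pi_{k-1}+\beta_{k-1}),\qquad R_k'=R_k+e^{-\Lambda}\Delta .
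\]
Here $\pi_{-1}=0$ and $\beta_{-1}=\bar\zeta^2/(rL)$, so $\cE_0+w_0\le\Delta$. For $k\ge0$, \eqref{eq:d} and $r\ge2$ give $\beta_k\le8\cE_k+\bar\sigma^2/(Lm_k)$. Using $1/\nu\le1/n+e^{-\Lambda}$, the lower bound in \eqref{eq:R}, and $\bar\sigma^2/L\le\Delta$, we get $\beta_k/\nu\le8\cE_k+R'_k$.

By \eqref{eq:mix}, $\pi_k\le\frac\phi\nu(\pi_{k-1}+\beta_{k-1}+\beta_k)$. Consequently
\[
\pi_k\le w_k+8\cE_k+R_k',\qquad w_{k+1}\le\phi(w_k+16\cE_k+2R_k').
\]
Combine this with \eqref{eq:rec}. For an absolute constant $c_2$ that does not depend on $c_0$,
\[
\cE_{k+1}+w_{k+1}\le c_2\phi(\cE_k+w_k+R_k')+\tfrac12R_k .
\]
Fix $c_0=\max\{16,c_2^2\}$. Then $c_2\phi\le\sqrt\phi\le1/4$, and
\[
\cE_{k+1}+w_{k+1}\le\sqrt\phi\,(\cE_k+w_k)+R_k+\tfrac14e^{-\Lambda}\Delta .
\]
The choice of $J$ ensures $\phi^{J/2}\le e^{-\Lambda}$. Unrolling the recursion gives
\[
\cE_J\le2e^{-\Lambda}\Delta+\sum_{j=0}^{J-1}4^{-j}\,\cR(m_{J-1-j}).
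\]
Since $m_{J-1-j}\ge\lceil m/2^j\rceil$ and $\cR$ is non-increasing, \eqref{eq:err} follows.

\subsubsection{Number of inner iterations.}
By \eqref{eq:par},
\begin{equation}\label{eq:sizes}
\frac{\cK}{\nu\phi}=c_0\max\Big\{1,\frac\cK\nu\Big\}=O\Big(1+\frac\cK n\Big),\qquad
\frac{\lambda r}{\theta\nu}\le\frac{\lambda r}{\theta\nu\phi}=\frac4{\sqrt\kappa}\cdot\frac{\cK}{\nu\phi}.
\end{equation}
Consider the remaining part of $b_0$, namely $\lambda r\ell^2(1-\theta)^{-\ell}/\nu$. If $\ell^2\le1/\theta$, then $(1-\theta)^{-\ell}\le4$, and this part is at most $4\lambda r/(\theta\nu)$. Otherwise $\lambda r\le2\kappa\le\theta^{-2}<\ell^4$. Since $\nu\ge e^{\ell-2}$, this part is then at most $\ell^6(4/3)^\ell e^{2-\ell}=O(1)$. In both cases
\[
b=O\Big(1+\frac{\cK}{n\sqrt\kappa}\Big).
\]
Next, $\nu\le\cK/\phi$ and $\cK\le2\kappa^2$. Thus $\ell\le2+\ln(2\kappa^2)+\ln(1/\phi)=O(K)$. By Theorem~\ref{th:inner}, one call of Algorithm~\ref{alg:inner} takes $O(K(b+\chi\ln r))$ iterations. This also covers the $O(\chi\ln(3\nu/\phi))$ iterations spent on $S^k$.

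\subsubsection{Total complexity.}
From $\nu\le\cK e^\Lambda$ we get $\ln(1/\phi)\le\ln c_0+\Lambda$. Hence $J\le J\ln(1/\phi)=O(\Lambda)$ and $JK=O(\sqrt\kappa\,\Lambda\ln r)$. All inner calls together take
\[
O\big(JK(b+\chi\ln r)\big)=O\Big(\Big(\chi\sqrt\kappa\ln r+\frac\cK n\Big)\Lambda\ln r\Big)
\]
iterations. By \eqref{eq:sizes}, the outer batches take $\sum_km_k\le2m+O(\Lambda(1+\cK/n))$ iterations. This proves \eqref{eq:T}.

If $\cL\le L$, then $r=2$. The choices $\Lambda=\ln(4\Delta/\eps)$ and $m=1+\lfloor32\tr(A^{-1}\Sigma)/(n\eps)\rfloor$ give \eqref{eq:new}. \qed

\subsection{Proof of Theorem \ref{th:lower}}

We adapt three standard constructions: rare informative samples \cite{woodworth}, Nesterov's chain split between two groups of nodes \cite{arjevani,scaman}, and a hypercube of Gaussian means. In $T$ iterations each node sees at most $T$ samples.

\paragraph{(a)}
Let $d=1$ and $F_i(x,\xi)=\frac\cL2\xi(x-x^\star)^2$, where $\xi\sim\mathrm{Bernoulli}(\mu/\cL)$ and $x^\star=\pm\sqrt{2\Delta_0/\mu}$ has a uniformly random sign. Then $f_i(x)=\frac\mu2(x-x^\star)^2$, condition \eqref{eq:cL} holds, $\bar\sigma=\bar\zeta=0$, and $\Delta=\Delta_0$. With probability $(1-\mu/\cL)^{nT}\ge e^{-2nT\mu/\cL}$, the first $T$ samples of all nodes are zero. On this event the output is independent of the sign, so its mean error is at least $\Delta_0$. Hence $\eps\ge\Delta_0e^{-2nT\mu/\cL}$.

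\paragraph{(b)}
In the last iteration of each window let $W^{(t)}=\frac1n\mathbf1\mathbf1^\top$ with probability $p$. In all other cases let $W^{(t)}=I$, with no links. Assumption~\ref{as:net} holds, and the number $N$ of iterations with communication satisfies $\E N\le T/\chi$.

Split the nodes into groups $\mathcal I_1,\mathcal I_2$ of size at least $n/3$ each. Let $w=(L-\mu)/6$, and let $q\in(0,1)$ solve $w(1-q)^2=\mu q$. For $i\in\mathcal I_s$ and $x\in\ell_2$ with coordinates $x_{(j)}$, take the noiseless loss
\[
f_i(x)=\frac\mu2\|x\|^2-\frac{\mu R}{1-q}x_{(1)}+\frac{nw}{2|\mathcal I_s|}\sum_{j\ge1,\ j\equiv s\ (\mathrm{mod}\ 2)}(x_{(j)}-x_{(j+1)})^2 .
\]
It is $L$-smooth and $\mu$-strongly convex. Substitution into $\nabla f=0$ shows that $x^\star_{(j)}=Rq^{j-1}$, and
\[
f(0)-f^\star=\frac{\mu R^2}{2(1-q)}\le\mu\|x^\star\|^2 .
\]
The nodes differ only in the last term of $f_i$. Its gradient at $x^\star$ has squared norm at most $18w^2(1-q)^2\|x^\star\|^2\le3L\mu\|x^\star\|^2$, and this also bounds $\bar\zeta^2$. Choose $R$ so that $\mu\|x^\star\|^2=\Delta_0/4$. Then $\Delta\le\Delta_0$.

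Suppose all vectors are supported on the first $j\ge1$ coordinates. Until the next communication, one group can reach coordinate $j+1$ and no node can go further. So the output is supported on the first $N+2$ coordinates. By Jensen's inequality,
\[
\eps\ge\frac\mu2\E\|\bar x-x^\star\|^2\ge\frac{\Delta_0}8\,\E q^{2N+4}\ge\frac{\Delta_0}8\,q^{2T/\chi+4}.
\]
Since $\kappa\ge2$, we have $\ln(1/q)\le(1-q)/\sqrt q=\sqrt{\mu/w}\le\sqrt{12/\kappa}\le\sqrt6$. Thus $7T/(\chi\sqrt\kappa)\ge\ln(\Delta_0/\eps)-12\ge\frac12\ln(\Delta_0/\eps)$.

\paragraph{(c)}
Assume $\Sigma\ne0$. Let $F_i(x,\xi)=\frac12x^\top Ax-\langle\xi,x\rangle$ with $\xi\sim\mathcal N(Ax^\star,\Sigma)$, and put $v=A^{1/2}x^\star$. Then $A^{-1/2}\xi$ is Gaussian with mean $v$ and covariance $A^{-1/2}\Sigma A^{-1/2}$, and $f(x)-f^\star=\frac12\|A^{1/2}x-v\|^2$.

Work in an eigenbasis of this covariance, with eigenvalues $\gamma_j$. Let $N=\sum_j\gamma_j/(16\eps)$, and take $v_{(j)}=\pm\sqrt{\gamma_j/N}$ with independent uniform signs. Then $f(0)-f^\star=8\eps$, so $\Delta\le\Delta_0$.

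Suppose $nT\le N$. For $\gamma_j>0$, the best test for the sign of $v_{(j)}$ is the sign of the sample mean. It errs with probability at least $\Pr(\mathcal N(0,1)>1)>0.15$. A wrong sign in coordinate $j$ of $A^{1/2}\bar x$ contributes at least $\gamma_j/(2N)$ to the error. So the mean error is at least $0.15\cdot8\eps>\eps$, a contradiction. Hence $nT>N=\tr(A^{-1}\Sigma)/(16\eps)$.

In (a), and in (c) with $A=\mu I$, we have $f(x)-f^\star=\frac\mu2\|x-x^\star\|^2$. In (b) we bounded the distance directly. This proves the last statement of the theorem. \qed

\end{document}
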